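# Conditional Sampling: Rare Noise Is the Hardest to Reproduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning algorithm is a *conditional sampler* if its prediction on a fresh input, over a random training set, is distributed like a noisy label. Kaplun, Malach, Nakkiran and Shalev-Shwartz (2022) defined the sample complexity of this task and proved that 1-Nearest-Neighbour is a sampler for Lipschitz distributions. We determine how far their result can be improved. For inputs in $[0,1]^d$ and a $\beta$-Hölder label probability, the optimal total variation error from $m$ examples is $m^{-\alpha}$ up to logarithmic factors, where

$$\alpha=\min\left\{\frac{\beta}{d},\ \frac{\beta(d+2)}{d(\beta+d)},\ 1\right\}.$$

The middle term is a new obstruction, which applies to every algorithm and comes from distributions that are almost noiseless. It disappears when the noise rate is bounded away from zero. So, for $2<\beta<d^2/2$, rare noise is polynomially harder to reproduce than frequent noise.

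**Keywords:** Conditional Sampling, Label Noise, Minimax Lower Bounds

## 1 Introduction

Models that interpolate noisy training data often make mistakes at test time that resemble the noise they were trained on (Nakkiran and Bansal, 2020). Kaplun et al. (2022) turned this observation into a learning problem. They call an algorithm a sampler if relabeling the data with its predictions leaves the distribution almost unchanged. They showed that samplers can serve as teachers for knowledge distillation, and that they can need far fewer examples than learners. Their main example is the 1-Nearest-Neighbour (1-NN) algorithm on Lipschitz distributions.

This leaves open how many examples a sampler really needs. Let $p(x)$ be the probability of label $1$ at $x$. A sampler has to match $p(x)$ only on average over training sets, so it pays for bias and not for variance. One may therefore expect the error $m^{-\beta/d}$ for a $\beta$-smooth $p$, as if the values of $p$ were observed exactly.

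However, a sampler outputs a label, and the probability of a label cannot be negative. For example, suppose that one image in a thousand is mislabeled, at a rate that varies smoothly with the image. A small neighbourhood of the test point then contains at most a few wrong labels. Higher-order interpolation would give some of them negative weights, but there is nothing to subtract these weights from. We show that this difficulty has a polynomial cost, and we compute its exponent (see Table 1).

| | $\beta\le2$ | $2<\beta\le d$ | $d<\beta<d^2/2$ | $\beta\ge d^2/2$ |
|---|---|---|---|---|
| Estimating $p$ (Stone, 1982) | $2+d/\beta$ | $2+d/\beta$ | $2+d/\beta$ | $2+d/\beta$ |
| Sampling by copying a label | $d/\beta$ | $d/2$ | $d/2$ | $d/2$ |
| **Sampling** | $d/\beta$ | $\frac{d(\beta+d)}{\beta(d+2)}$ | $\frac{d(\beta+d)}{\beta(d+2)}$ | $1$ |
| Sampling, noise bounded below | $d/\beta$ | $d/\beta$ | $1$ | $1$ |

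*Table 1: The exponent of $1/\epsilon$ in the optimal sample complexity, for $d\ge3$. The last three rows are proved here.*

### 1.1 Our Contributions

**The Sample Complexity of Smooth Sampling. (Section 2)** We find the optimal exponent for every dimension and every smoothness, with no assumption on the input distribution. The upper and lower bounds on the error differ by a factor of at most $O(\log^5 m)$.

**Limits of Samplers. (Section 3)** Our main lower bound gives the exponent $\beta(d+2)/(d(\beta+d))$. It holds for arbitrary algorithms, even when the inputs are uniform and the Bayes optimal classifier is constant. We also observe that 1-NN is optimal for Lipschitz distributions.

**Optimal Samplers. (Section 4)** We construct a sampler that matches the lower bounds. It copies a nearby label and adds a small correction, damped so that the result remains a probability. When the noise is bounded below, the same algorithm attains the faster rate without being told the bound.

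### 1.2 Related Work

**Conditional Samplers.** The sampling behavior of 1-NN goes back to Cover and Hart (1967). Kaplun et al. (2022) bound its sample complexity by a covering argument and give no lower bound for samplers. Portier et al. (2023) use 1-NN as a sampler under covariate shift, with bias $O(m^{-1/d})$. Our sampler for $\beta\le2$ is a distribution-free relative of the simplicial interpolation of Belkin et al. (2018). Other work on learning to sample, such as Kalavasis et al. (2026), measures the error after conditioning on the training set, which is a different requirement.

**Estimation with Small Bias.** The rate $m^{-\beta/d}$ is familiar for real-valued estimators. Holzmann and Meister (2024) attain this bias using local polynomial fits, for input densities bounded above and below. Their weights are signed, so they do not define a sampler. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove lower bounds on bias under a variance constraint, and Proposition 6 is an elementary bound of that kind. Our correction is a damped form of the bias correction of Abadie and Imbens (2011).

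**Positivity.** Korovkin (1960) showed that positive *linear* operators cannot exploit more than two derivatives, and we use his test functions. Exactly unbiased estimation under range constraints is studied by Keane and O'Brien (1994) and Jacob and Thiery (2015). The level $m^{-\beta/(\beta+d)}$ of our hard distributions also appears in the estimation of small densities (Patschkowski and Rohde, 2016). To our knowledge, neither the lower nor the upper bound for the middle exponent was known.

## 2 Sampling from Smooth Distributions

Let $\mathcal X=[0,1]^d$ and $\mathcal Y=\{0,1\}$. A distribution $\mathcal D$ over $\mathcal X\times\mathcal Y$ is given by its marginal $\mathcal D_{\mathcal X}$ and a function $p:\mathcal X\to[0,1]$, where $p(x)=\mathbb P[y=1\mid x]$.

Fix $\beta,\lambda>0$ and let $\ell=\lceil\beta\rceil-1$. We call $p$ *smooth* if its partial derivatives of orders $1,\dots,\ell$ are bounded by $\lambda$, and each partial derivative $g$ of order $\ell$ satisfies $|g(x)-g(x')|\le\lambda\|x-x'\|^{\beta-\ell}$. Let $\mathcal P_\beta$ be the class of distributions with a smooth $p$ and an arbitrary marginal. For $\beta=1$ these are the $\lambda$-Lipschitz distributions of Kaplun et al. (2022). For $\nu\in(0,1/2)$, let $\mathcal P_{\beta,\nu}$ be the subclass with $\nu\le p\le1-\nu$.

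Throughout, $c$ and $C$ denote positive constants that depend only on $d,\beta,\lambda$, and on $\nu$ where it appears.

As in Kaplun et al. (2022), $\mathcal A(\mathcal D^m)$ denotes the law of $(x,\mathcal A(S)(x))$, where $S\sim\mathcal D^m$ and $x\sim\mathcal D_{\mathcal X}$ are independent.

**Definition 1.** The **sampling error** of an algorithm $\mathcal A$ on $\mathcal D$ is

$$\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D)=\mathbb E_{x\sim\mathcal D_{\mathcal X}}\big|\,\mathbb P[\mathcal A(S)(x)=1]-p(x)\big|.$$

For a class $\mathcal P$, let $\epsilon_m(\mathcal P)=\inf_{\mathcal A}\sup_{\mathcal D\in\mathcal P}\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D)$.

In the next two theorems, the lower bounds hold for randomized algorithms and the upper bounds are attained by deterministic ones.

**Theorem 2.** *Let $d\ge1$, $\beta>0$ and $\alpha=\min\{\frac\beta d,\frac{\beta(d+2)}{d(\beta+d)},1\}$. For all large $m$,*

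$$c\,m^{-\alpha}/\log^2m\ \le\ \epsilon_m(\mathcal P_\beta)\ \le\ C\,m^{-\alpha}\log^3m.$$

*If $\beta\le2$ and $\beta<d$, both logarithmic factors can be removed.*

So the optimal sample complexity of a sampler for $\mathcal P_\beta$ is $\widetilde\Theta(\epsilon^{-1/\alpha})$. The middle term is strictly the smallest exactly when $2<\beta<d^2/2$. In this range, excluding rare noise improves the exponent.

**Theorem 3.** *Let $\alpha'=\min\{\beta/d,1\}$. For all large $m$,*

$$c\,m^{-\alpha'}\le\epsilon_m(\mathcal P_{\beta,\nu})\le C\,m^{-\alpha'}\log^3m.$$

The lower bounds follow from Proposition 6 and Theorem 9. The upper bounds follow from Theorems 11 and 14, through the reduction below.

### 2.1 Leave-One-Out Rules

Fix points $x_1,\dots,x_n\in\mathcal X$, not necessarily distinct, with independent labels $y_i\sim\mathrm{Bernoulli}(p(x_i))$.

**Definition 4.** A **leave-one-out rule** maps the points and labels to numbers $T_1,\dots,T_n\in[0,1]$ such that $T_i$ does not depend on $y_i$. Its **total bias** is $\sum_i|\mathbb E\,T_i-p(x_i)|$.

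**Lemma 5.** *Every leave-one-out rule on $n=m+1\ge3$ points yields a deterministic algorithm that uses $3m+1$ examples and has the following property. If the total bias for $p$ is at most $B$ for all choices of points, then the sampling error for $p$ is at most $B/n+C\log m/m$ under every marginal.*

The proof combines the exchangeability argument of Haussler et al. (1994) with the method of von Neumann (1951) for extracting fair bits.

## 3 Limits of Samplers

### 3.1 Nearest Neighbour Is Optimal for Lipschitz Distributions

We start with two simple bounds. In both, we change $p$ on a region that the training set often misses.

**Proposition 6.** $\epsilon_m(\mathcal P_{\beta,\nu})\ge c\max\{m^{-\beta/d},m^{-1}\}$. *The first bound holds already for uniform inputs.*

On $\mathcal P_1$, the error of 1-NN is at most $\lambda$ times the expected distance to the nearest neighbour. This distance is $O(m^{-1/d})$, because the open balls around $m+1$ points with half their nearest-neighbour distances as radii are disjoint. So 1-NN is optimal up to a constant factor.

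### 3.2 Samplers That Copy Labels

Call an algorithm *copying* if it outputs $1$ with probability $\sum_k\pi_ky_k$, where the weights $\pi_k\ge0$ have sum at most $1$ and depend only on the training and test inputs. Such algorithms are limited by a version of Korovkin's argument. Define

$$f_0(v)=1,\qquad f_k(v)=v_k\quad(1\le k\le d),\qquad f_{d+1}(v)=\|v\|^2/d.$$

**Lemma 7.** *Let $N\ge1$, let $u\in[0,1]^d$, and let $\kappa$ be a measure on $[0,1]^d$ with density between $0$ and $N$. Then $\max_k\left|\int f_k\,d\kappa-f_k(u)\right|\ge cN^{-2/d}$.*

**Proposition 8.** *For every $\beta$, every copying algorithm has error at least $c\,m^{-2/d}$ on some distribution in $\mathcal P_\beta$.*

### 3.3 Rare Noise

General algorithms can beat Proposition 8. We now show that rare noise imposes a local form of the same restriction on all of them.

**Theorem 9.** *For all large $m$ and every algorithm $\mathcal A$, there is a distribution $\mathcal D\in\mathcal P_\beta$ with uniform marginal and $p\le m^{-\beta/(\beta+d)}$ such that*

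$$\mathrm{TV}(\mathcal A(\mathcal D^m),\mathcal D)\ge c\,m^{-\frac{\beta(d+2)}{d(\beta+d)}}\big/\log^2m.$$

Here is the idea of the proof. Divide $\mathcal X$ into cells of side $w\approx m^{-1/(\beta+d)}$. A cell holds about $N=mw^d$ examples, and smoothness lets us choose its noise profile independently of the other cells, at height $a\approx w^\beta\approx1/N$.

Multiply the profile in one cell by $t\in[0,1]$. The probability of outputting $1$ is then very close to a polynomial in $t$ of logarithmic degree. So an accurate sampler must also have an accurate derivative at $t=0$. This derivative is linear in the profile. It is also essentially a positive operator, because the algorithm almost never outputs $1$ when $t=0$. Lemma 7 now forces an error of about $aN^{-2/d}$.

## 4 Optimal Samplers Exist

For weights $\pi_i=(\pi_{ik})_k$, we write $\pi_if=\sum_k\pi_{ik}f(x_k)$ and $\pi_iy=\sum_k\pi_{ik}y_k$.

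### 4.1 Copying from a Convex Combination

In any finite set, most points are close to an average of other nearby points.

**Lemma 10.** *Let $u_1,\dots,u_N\in[0,1]^d$ with $N\ge2$, and define*

$$e_i=\min_\pi\Big(\big\|\textstyle\sum_k\pi_k(u_k-u_i)\big\|+\sum_k\pi_k\|u_k-u_i\|^2\Big),$$

*where $\pi$ ranges over probability vectors with $\pi_i=0$. Then the $k$-th largest of $e_1,\dots,e_N$ is at most $Ck^{-2/d}$.*

This is a discrete form of the approximation of convex bodies by polytopes (Dudley, 1974). Our proof uses the change of variables of Minty (1962). Copying with these weights is optimal up to two derivatives.

**Theorem 11.** *For $\beta\le2$, there is a leave-one-out rule with total bias at most $C\sum_{k\le n}k^{-\beta/d}$ for all points and all smooth $p$.*

### 4.2 Copying and Fitting Polynomials

From now on $\beta>2$. Let $\Pi$ be the space of polynomials of total degree at most $\ell$, and let $R=\dim\Pi$. Note that $\ell\ge2$.

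For a set of indices $G$ and $i\in G$, define

$$\delta_i=\min_{\pi_i}\ \max\Big\{|\pi_iq-q(x_i)|\ :\ q\in\Pi,\ \max_{k\in G}|q(x_k)|\le1\Big\}.$$

The minimum is over nonnegative weights on $G\setminus\{i\}$ with sum at most $1$. We call the minimizers the *copying weights* of $G$. Let $h(N)=\sum_{k\le N}k^{-2/d}$.

**Lemma 12.** *Let the points of $G$ lie in a cube $Q\subseteq\mathcal X$ of side $w$.*

1. $\sum_{i\in G}\delta_i\le C\,h(|G|)$.
2. *Let $g=p-q$, with $p$ smooth and $q\in\Pi$. If $|g(x_k)|\le s$ for all $k\in G$, then $|\pi_ig-g(x_i)|\le C\delta_i(s+w^\beta)$ for all $i\in G$.*

The polynomials here are bounded only on the points of $G$ and may be huge elsewhere in $Q$. We need this generality because the low-noise points may lie in a thin neighbourhood of a curved surface. We handle it with the Yomdin–Gromov algebraic lemma.

The next lemma fits a polynomial while reading few labels. It uses the barycentric spanners of Awerbuch and Kleinberg (2008).

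**Lemma 13.** *Let $A\neq\emptyset$ be a set of indices whose points lie in a cube $Q\subseteq\mathcal X$ of side $w$, and let $K\in\mathbb N$. From the points alone, one can choose a nonempty **group** $G\subseteq A$ with $|G|\le RK$ and, if $G\ne A$, polynomials $\phi_k\in\Pi$ with the following property. For smooth $p$, the **fit** $\hat p=\sum_{k\in G}y_k\phi_k$ and its mean $\bar p$ satisfy, for every $i\in A\setminus G$:*

1. *$|\hat p(x_i)|\le R$ and $|\bar p(x_i)-p(x_i)|\le C_1w^\beta$, where $C_1=C_1(d,\beta,\lambda)$.*
2. *If $\mathrm{Var}(y_k)\le a$ for all $k\in G$ and $0<s\le a$, then*
$$\mathbb P\big[|\hat p(x_i)-\bar p(x_i)|>s/2\big]\le2e^{-Ks^2/(12Ra)}.$$

### 4.3 The Search-and-Refine Algorithm

The algorithm descends through dyadic cubes, with boundaries assigned so that the cubes of each size partition $\mathcal X$. It first searches for the order of magnitude of the noise at each point. Once this is known, it corrects the copied labels. Set

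$$a_j=\tfrac58\,2^{-j\beta},\qquad s_j=a_{j+1}/8,\qquad w_j=w_02^{-j},\qquad K_j=\lceil60Ra_js_j^{-2}\log n\rceil,$$

where $w_0\le1$ is a fixed power of $2$ with $C_1w_0^\beta\le s_0/2$.

Each call below has a set of indices $A$, a cube $Q$ and a level $j$. If $A$ is empty, the call does nothing. Otherwise it chooses a group $G\subseteq A$ by Lemma 13 with $K=K_j$, and assigns $T_i$ for $i\in G$. If $G\ne A$, it computes the fit $\hat p$ and passes $A\setminus G$ to further calls. The quantities $\pi_i,\delta_i$ always refer to the group of the current call.

1. **Start.** There is one call, of level $0$, for each dyadic cube $Q$ of side $w_0$, with $A=\{i:x_i\in Q\}$. Set $T_i=0$ on $G$. Pass the remaining indices with $\hat p(x_i)\le1/2$ to Search$(Q,0)$. Pass the others to a *flipped* Search$(Q,0)$. In that call and its descendants, labels are replaced by $1-y$ and outputs by $1-T$.

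2. **Search$(Q,j)$.** Set $T_i=\pi_iy$ on $G$. For each of the $2^d$ subcubes $Q'$ of $Q$, consider the remaining indices in $Q'$. Pass those with $\hat p(x_i)\le4s_j$ to Search$(Q',j+1)$, and the others to Refine$(Q',j,\mathrm{none})$.

3. **Refine$(Q,j,q)$.** If $q=\mathrm{none}$, set $T_i=\pi_iy$ on $G$. Otherwise, let $\theta_i=\min\{1,2^{\beta+4}\delta_i\}$, and let $T_i$ be the point of $[0,1]$ closest to
$$\widetilde T_i=(1-\theta_i)\,\pi_iy+q(x_i)-(1-\theta_i)\,\pi_iq.$$
For each subcube $Q'$, pass the remaining indices in $Q'$ to Refine$(Q',j,\hat p)$.

Every nonempty call removes at least one index, so there are at most $n$ such calls.

**Theorem 14.** *For $\beta>2$ and $n\ge3$, Search-and-Refine is a leave-one-out rule. For all points and all smooth $p$, its total bias is at most $Cn^{1-\alpha}\log^3n$. If $\nu\le p\le1-\nu$, its total bias is at most $Cn^{1-\alpha'}\log^3n$.*

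The role of $\theta_i$ is to reserve just enough probability for the signed correction. As a result, the bias at $x_i$ in a cube of side $w$ is the *product* of the approximation error $w^\beta$ and the copying error $\delta_i$. In a group of $N$ points, with $d\ge3$, this is about $w^\beta N^{-2/d}$ on average. The same quantity appears in the lower bound.

The first two terms of $\alpha$ are forced by uniform inputs, while our $1/m$ bound uses a non-uniform marginal. We do not determine the rate for uniform inputs when both of the first two terms exceed $1$.

## References

A. Abadie and G. Imbens. Bias-corrected matching estimators for average treatment effects. *J. Bus. Econom. Statist.*, 2011.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 2008.

M. Belkin, D. Hsu and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*, 2018.

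G. Binyamini and D. Novikov. The Yomdin–Gromov algebraic lemma revisited. arXiv:2009.02082, 2020.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory*, 1967.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 2023. arXiv:2006.00278.

R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 1994.

H. Holzmann and A. Meister. Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, 2024.

P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Ann. Statist.*, 2015.

A. Kalavasis, S. Li and M. Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

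G. Kaplun, E. Malach, P. Nakkiran and S. Shalev-Shwartz. Knowledge distillation: Bad models can be good role models. arXiv:2203.14649, 2022.

M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 1994.

P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

M. Low. Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.*, 1995.

G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

P. Nakkiran and Y. Bansal. Distributional generalization: A new kind of generalization. arXiv:2009.08092, 2020.

T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 2016.

F. Portier, L. Truquet and I. Yamane. Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969, 2023.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

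J. von Neumann. Various techniques used in connection with random digits. *NBS Appl. Math. Ser.*, 1951.

## Appendix A. Proofs for Section 2

**Proof of Lemma 5.** Given $m$ examples $S$ and a test point $x$, insert $x$ at position $i$ and compute $T_i$. This does not require the label of $x$. Let $T(S,x)$ be the average of these $n$ values.

Let $x_1,\dots,x_n$ be i.i.d. from $\mathcal D_{\mathcal X}$. Then

$$\mathbb E_ST(S,x)-p(x)=\frac1n\sum_i\mathbb E\big[\,\mathbb E_yT_i-p(x_i)\ \big|\ x_i=x\big].$$

Taking absolute values and integrating gives $\mathbb E_x|\mathbb E_ST(S,x)-p(x)|\le B/n$. So the randomized algorithm that outputs $1$ with probability $T(S,x)$ has error at most $B/n$.

To remove the randomness, take $m$ further pairs of examples. Each pair of distinct examples gives one bit, namely their lexicographic order. Given which pairs are distinct, these bits are independent and fair. Let $b=\lceil\log_2m\rceil$.

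If there are at least $b$ bits, use the first $b$ to form a uniform $U\in\{0,2^{-b},\dots,1-2^{-b}\}$, and output $x\mapsto\mathbf 1\{U<T(S,x)\}$. The error in this case is at most $B/n+2^{-b}$.

Otherwise, output the constant function equal to the label of the last, unused example. Let $z$ be the probability that two independent examples differ. The output differs from the label of an independent test example with probability at most $z$, so the error in this case is at most $z$. This case therefore contributes at most

$$z\,\mathbb P[\mathrm{Bin}(m,z)<b]=\sum_{k<b}\frac{k+1}{m+1}\,\mathbb P[\mathrm{Bin}(m+1,z)=k+1]\le\frac b{m+1}.\qquad\blacksquare$$

## Appendix B. Proofs for Section 3

Fix a $C^\infty$ function $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. For an integer $1/w$, divide $\mathcal X$ into cells $Q$ of side $w$. Let $u_Q$ be the translation and scaling that maps $Q$ onto $[0,1]^d$. The *core* of $Q$ is $u_Q^{-1}([1/4,3/4]^d)$. The cores have total volume $2^{-d}$.

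We use functions of the form

$$p(x)=p_0+a\sum_Qt_Q\,(\psi f_{k_Q})(u_Q(x)),\qquad a=c_0w^\beta,\quad t_Q\in[0,1].\tag{1}$$

The summands have disjoint supports, so the derivatives of order $j\le\ell+1$ of the sum are bounded by $Cc_0w^{\beta-j}$. Between $x$ and $x'$, a derivative of order $\ell$ therefore changes by at most

$$Cc_0\min\{w^{\beta-\ell},\,w^{\beta-\ell-1}\|x-x'\|\}\le Cc_0\|x-x'\|^{\beta-\ell}.$$

So all these functions are smooth if $c_0\le1/2$ is a small enough constant.

**Proof of Proposition 6.** Take $p_0=\nu$, $c_0<1/2-\nu$ and $k_Q=0$ in (1). Draw the $t_Q$ independently and uniformly from $\{0,1\}$.

For the first bound, use uniform inputs and $1/w=\lceil(2m)^{1/d}\rceil$. Flipping $t_Q$ changes the law of the training set by at most $maw^d\le a/2$ in total variation, and it changes $p$ by $a$ on the core of $Q$. At each point of the core, the error averaged over $t_Q$ is thus at least $a/4$. The average sampling error is at least $2^{-d}a/4\ge cm^{-\beta/d}$.

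For the second bound, take $w=1$. Put mass $1/(2m)$ at the center of $\mathcal X$ and the rest at the origin. Flipping $t_{\mathcal X}$ changes the law of the training set by at most $c_0/2$, and it changes $p$ at the center by $c_0$. The average sampling error is at least $c_0/(8m)$. $\blacksquare$

**Proof of Lemma 7.** Denote the maximum by $\xi$. We may assume $\xi\le1/2$, so $\kappa$ has mass at least $1/2$. The function

$$\|v-u\|^2=d\,f_{d+1}(v)-2\sum_{k=1}^du_kf_k(v)+\|u\|^2f_0(v)$$

vanishes at $u$, and the absolute values of its coefficients sum to at most $4d$. Hence $\int\|v-u\|^2d\kappa\le4d\xi$.

The cube of side $(4N)^{-1/d}$ centered at $u$ has mass at most $1/4$. So mass at least $1/4$ lies outside it, and $\int\|v-u\|^2d\kappa\ge(4N)^{-2/d}/16$. $\blacksquare$

**Proof of Proposition 8.** With uniform inputs, the probability of outputting $1$ at $x$ is $\int W(x,z)p(z)\,dz$, where $W(x,z)=\sum_k\mathbb E[\pi_k\mid x_k=z]\in[0,m]$. The $d+2$ functions $c_0f_k$ are smooth for small $c_0$. By Lemma 7, their errors at each $x$ sum to at least $cm^{-2/d}$. Integrating over $x$ gives the claim. $\blacksquare$

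**Proof of Theorem 9.** Use uniform inputs. In (1), take $p_0=0$ and $1/w=\lceil m^{1/(\beta+d)}\rceil$, and let $N=mw^d$. Then

$$2aN\le1,\qquad N\asymp m^{\beta/(\beta+d)},\qquad c\,m^{-\beta/(\beta+d)}\le a\le m^{-\beta/(\beta+d)}.$$

Let $r=\lceil\log m\rceil$. Markov's inequality for polynomials gives $|q'(0)|\le2r^2\max_{[0,1]}|q|$ for every $q$ of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ with $\|\sigma\|\le2r^2$ such that $\int q\,d\sigma=q'(0)$ for all such $q$.

Draw all parameters independently, with $k_Q$ uniform on $\{0,\dots,d+1\}$. With probability $1/2$ set $t_Q=0$, and otherwise draw $t_Q$ from $|\sigma|/\|\sigma\|$.

Fix a cell $Q$, the parameters of all other cells, and a point $x$ in the core of $Q$. Let $u=u_Q(x)$. Let $T(S)\in[0,1]$ be the probability that $\mathcal A(S)(x)=1$ given $S$. Let $F_k(t)=\mathbb E\,T(S)$ when $(k_Q,t_Q)=(k,t)$. The average error at $x$ is

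$$e=\mathbb E_{k,t}\,|F_k(t)-taf_k(u)|.$$

Let $\mathcal D_0$ be the distribution for $t_Q=0$, and let $F(0)$ be the common value of the $F_k(0)$. By the choice of the prior,

$$F(0)\le2e,\qquad\int|F_k(t)-taf_k(u)|\,d|\sigma|(t)\le4(d+2)r^2e\quad\text{for every }k.\tag{2}$$

**Claim 1.** $|F_k'(0)-af_k(u)|\le4(d+2)r^2e+2r^2/r!$.

*Proof.* One example has law $\mathcal D_0+t\Delta_k$. Here the signed measure $\Delta_k$ has density $a(\psi f_k)(u_Q(z))$ at $(z,1)$ and the opposite density at $(z,0)$, so $\|\Delta_k\|\le2aw^d$. Expanding $(\mathcal D_0+t\Delta_k)^{\otimes m}$ shows that $F_k$ is a polynomial whose $j$-th coefficient has absolute value at most

$$\binom mj(2aw^d)^j\le\frac{(2aN)^j}{j!}\le\frac1{j!}.$$

Truncating $F_k$ to degree $r$ changes it by at most $1/r!$ on $[0,1]$ and preserves $F_k'(0)$. Integrate the truncation minus $taf_k(u)$ against $\sigma$, and use (2). $\square$

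For $z\in Q$ and $y\in\{0,1\}$, define

$$W_y(z)=\sum_{i=1}^m\mathbb E_{S\sim\mathcal D_0^m}\,T\big(S\text{ with its $i$-th example replaced by }(z,y)\big)\in[0,m].$$

The linear term of the expansion is

$$F_k'(0)=a\int_Q\big(W_1(z)-W_0(z)\big)\,(\psi f_k)(u_Q(z))\,dz.\tag{3}$$

**Claim 2.** $a\int_QW_0(z)\,dz\le2e+m\exp(-N/3)$.

*Proof.* Under $\mathcal D_0$, every example in $Q$ has label $0$. So $\int_QW_0=\mathbb E_{\mathcal D_0^m}[T(S)N_Q]$, where $N_Q$ is the number of examples in $Q$. This number is binomial with mean $N$. By the Chernoff bound,

$$\mathbb E[T(S)N_Q]\le2NF(0)+m\,\mathbb P[N_Q>2N]\le2NF(0)+m\exp(-N/3).$$

Multiply by $a$, and use $2aN\le1$ and (2). $\square$

Let $\kappa$ be the measure on $[0,1]^d$ with density $w^d\,W_1(u_Q^{-1}(v))\,\psi(v)$. This density lies in $[0,N]$. Since $0\le\psi f_k\le1$, equation (3) and the two claims give, for every $k$,

$$a\left|\int f_k\,d\kappa-f_k(u)\right|\le Cr^2e+2r^2/r!+m\exp(-N/3).$$

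By Lemma 7, the left side is at least $caN^{-2/d}$ for some $k$. The last two terms on the right decay faster than any power of $m$. So for large $m$ we have $e\ge caN^{-2/d}/r^2$.

This holds at every core point and for every choice of the other parameters. The sampling error averaged over the prior is therefore at least

$$2^{-d}\,c\,aN^{-2/d}/r^2\ \asymp\ m^{-\frac\beta{\beta+d}\left(1+\frac2d\right)}\big/\log^2m,$$

and some distribution in the family has at least this error. $\blacksquare$

## Appendix C. Proofs for Section 4

We break ties between sets of indices lexicographically, and between minimizing weights by least Euclidean norm. This makes all rules measurable.

**Proof of Lemma 10.** Write the norm in the definition of $e_i$ as a maximum over the unit ball. By the minimax theorem, there is $v_i$ with $\|v_i\|\le1$ such that

$$\langle v_i,u_k-u_i\rangle+\|u_k-u_i\|^2\ge e_i\qquad\text{for all }k\ne i.$$

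Let $z_i=u_i-v_i/2$. Adding the inequalities for $(i,k)$ and $(k,i)$ gives $2\langle u_i-u_k,z_i-z_k\rangle\ge e_i+e_k$. Hence

$$\|(u_i+z_i)-(u_k+z_k)\|^2\ge4\langle u_i-u_k,z_i-z_k\rangle\ge2(e_i+e_k).$$

All the points $u_i+z_i$ lie in $[-1/2,5/2]^d$. Among any $k\ge2$ points of this cube, two are within distance $Ck^{-1/d}$. Apply this to the indices of the $k$ largest values. For $k=1$, use $e_i\le\sqrt d+d$. $\blacksquare$

**Proof of Theorem 11.** Apply Lemma 10 with $u_i=x_i$, and set $T_i=\pi_iy$ for the minimizing weights. By Jensen's inequality, $\sum_k\pi_{ik}\|x_k-x_i\|^\beta\le e_i^{\beta/2}$.

For $\beta\le1$, this gives $|\pi_ip-p(x_i)|\le\lambda e_i^{\beta/2}$. For $1<\beta\le2$, a first-order expansion at $x_i$ gives

$$|\pi_ip-p(x_i)|\le\|\nabla p(x_i)\|\,e_i+Ce_i^{\beta/2}\le Ce_i^{\beta/2},$$

since $e_i$ is bounded. Summing over $i$ with Lemma 10 proves the theorem. $\blacksquare$

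For this rule, the randomized algorithm in the proof of Lemma 5 is a copying algorithm. Together with Propositions 6 and 8, this gives the second row of Table 1.

The next proofs use two known results.

**Lemma 15 (barycentric spanners).** *Every nonempty set of indices $A$ has a nonempty subset $B$ with $|B|\le R$, and polynomials $L_k\in\Pi$ for $k\in B$, such that for all $i\in A$ and $q\in\Pi$,*

$$|L_k(x_i)|\le1\qquad\text{and}\qquad q(x_i)=\sum_{k\in B}L_k(x_i)\,q(x_k).$$

*Proof.* Let $v(x)\in\mathbb R^R$ be the vector of monomials of degree at most $\ell$. Among the vectors $v(x_i)$ for $i\in A$, choose a basis of their span with maximal volume. By Cramer's rule, each $v(x_i)$ has coordinates in $[-1,1]$ in this basis. Extend the coordinate functionals linearly to $\mathbb R^R$ and compose them with $v$. $\blacksquare$

**Theorem 16 (Yomdin–Gromov; a special case of Theorem 1 in Binyamini and Novikov, 2020).** *Let $V$ be the set of common zeros in $[-1,1]^{d+R}$ of $R$ polynomials of degree at most $\ell$, and suppose $\dim V\le d$. Then $V$ is covered by the images of at most $C$ maps $\Psi:(0,1)^d\to\mathbb R^{d+R}$ of class $C^2$, whose first and second derivatives are bounded by $C$. The constant depends only on $d,R,\ell$, and not on the coefficients.*

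We also use Taylor's theorem. If $p$ is smooth and $\tau\in\Pi$ is its Taylor polynomial at the center of a cube $Q$ of side $w$, then

$$\|\nabla^j(p-\tau)\|\le Cw^{\beta-j}\quad\text{on }Q,\qquad j=0,1,2.\tag{4}$$

**Proof of Lemma 12.** *Part 1.* Apply Lemma 15 to $G$, and pad with zeros to get polynomials $L_1,\dots,L_R$. If $q\in\Pi$ is bounded by $1$ on the points of $G$, then on these points it is a combination of the $L_k$ with coefficients in $[-1,1]$. So all admissible weights $\pi'_i$ satisfy

$$\delta_i\le\sum_{k=1}^R|\pi'_iL_k-L_k(x_i)|.\tag{5}$$

Let $V$ be the intersection of the graph of $(L_1,\dots,L_R)$ with $[-1,1]^{d+R}$. It satisfies the assumptions of Theorem 16, and it contains $Z_i=(x_i,L_1(x_i),\dots,L_R(x_i))$ for every $i\in G$. Assign each $i$ to one chart $\Psi$, with a point $u_i\in(0,1)^d$ such that $\Psi(u_i)=Z_i$.

If $i$ is alone in its chart, the zero weights give $\delta_i\le1$. Otherwise, apply Lemma 10 to the points $u_k$ of that chart, and let $\pi'_i$ be the minimizing weights. Expanding $\Psi$ at $u_i$ gives $\|\sum_k\pi'_{ik}Z_k-Z_i\|\le Ce_i$, so $\delta_i\le Ce_i$ by (5). Each chart thus contributes at most $Ch(|G|)$, and there are at most $C$ charts.

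*Part 2.* Write $g=(\tau-q)+\rho$, where $\rho=p-\tau$. Let $L$ be the affine Taylor approximation of $\rho$ at $x_i$. By (4), on $Q$ we have

$$|L|\le Cw^\beta,\qquad|\rho(x)-L(x)|\le Cw^{\beta-2}\|x-x_i\|^2.$$

The polynomial $\tau-q+L\in\Pi$ is bounded by $s+Cw^\beta$ on the points of $G$. So its copying error is at most $\delta_i(s+Cw^\beta)$.

The polynomial $\|x-x_i\|^2\in\Pi$ vanishes at $x_i$ and is at most $dw^2$ on $Q$. Hence $\sum_k\pi_{ik}\|x_k-x_i\|^2\le dw^2\delta_i$. Since the weights are nonnegative, $|\pi_i(\rho-L)|\le Cw^\beta\delta_i$. Finally $(\rho-L)(x_i)=0$, and adding the two bounds proves the claim. $\blacksquare$

**Proof of Lemma 13.** Apply Lemma 15 to $A$, remove the chosen subset, and repeat on the remaining indices. Stop after $K$ rounds, or when nothing remains. Let $G$ be the set of removed indices. If $G\ne A$, let $\phi_k=L_k/K$, where $L_k$ comes from the round in which $k$ was removed.

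An index $i\in A\setminus G$ is present in all $K$ rounds. Therefore

$$|\phi_k(x_i)|\le\frac1K,\qquad\sum_{k\in G}|\phi_k(x_i)|\le R,\qquad\sum_{k\in G}\phi_k(x_i)\tau(x_k)=\tau(x_i).$$

With (4), this gives Part 1. For Part 2, $\hat p(x_i)-\bar p(x_i)$ is a sum of independent centered terms bounded by $1/K$, with total variance at most $Ra/K$. Bernstein's inequality bounds the probability by

$$2\exp\left(-\frac{s^2/4}{2Ra/K+s/(3K)}\right)\le2e^{-Ks^2/(12Ra)}.\qquad\blacksquare$$

**Proof of Theorem 14.** In a flipped call, $p$ and $y$ stand for $1-p$ and $1-y$. This affects neither smoothness nor the absolute value of the bias.

Identify a call $v$ by its type, its cube, its level and whether it is flipped. These data determine its ancestors. Let $A_v$ and $G_v$ be its index set and its group, both empty if the call is not made. The *history* of $v$ consists of the groups of its strict ancestors together with their labels.

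**Claim 1.** The algorithm is a leave-one-out rule. Given the history of $v$, the labels in $A_v$ are independent with their original laws.

*Proof.* The history determines $A_v$, $G_v$, the copying weights and the inherited polynomial. The event that the history takes a given value depends only on the labels listed in that value, and their indices lie outside $A_v$. This proves the second statement. For $i\in G_v$, changing $y_i$ changes neither the history nor $\pi_iy$, so it does not change $T_i$. $\square$

We say that a call of level $j$ is *valid* in the following cases:

- it is a Start call;
- it is a Search call, and $p(x_i)\le a_j$ for all $i\in A_v$;
- it is a Refine call, and $3s_j\le p(x_i)\le a_j$ for all $i\in A_v$.

Validity is determined by the history. We say that the fit of the call is *accurate* if $|\hat p(x_i)-p(x_i)|\le s_j$ for all $i\in A_v\setminus G_v$.

**Claim 2.** Given its history, a valid call has an inaccurate fit with probability at most $n^{-3}$. With probability at least $1-n^{-2}$, all calls are valid.

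*Proof.* In a valid call, the labels have variance at most $a_j$. For Start, this holds because $1/4\le a_0$. The cube has side $w\le w_j$, so $C_1w^\beta\le s_j/2$. By Lemma 13 and the choice of $K_j$, the fit is inaccurate with probability at most $n\cdot2n^{-5}\le n^{-3}$.

A valid call with an accurate fit has valid children. For Start, this follows from $1/2+s_0\le a_0$. For Search, $\hat p\le4s_j$ implies $p\le5s_j\le a_{j+1}$, and $\hat p>4s_j$ implies $p\ge3s_j$. For Refine, validity is inherited. Since at most $n$ calls are nonempty, the expected number of valid calls with an inaccurate fit is at most $n^{-2}$. $\square$

We say that $v$ is *corrected* if it is a Refine call that inherits a polynomial. Its parent is then a Refine call of the same level. Let $v^*$ be the parent of $v$ if $v$ is corrected, and let $v^*=v$ otherwise. Let $H_v$ be the history of $v^*$.

A Refine call splits its indices without using labels. So in both cases $H_v$ determines $G_v$ and its copying weights. Define

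$$B_v=\sum_{i\in G_v}\big|\mathbb E[T_i\mid H_v]-p(x_i)\big|.$$

The groups partition the indices, so $\mathbb E\,T_i-p(x_i)=\sum_v\mathbb E[\mathbf 1\{i\in G_v\}(T_i-p(x_i))]$. Conditioning each term on $H_v$ gives

$$\sum_i|\mathbb E\,T_i-p(x_i)|\le\mathbb E\sum_vB_v.\tag{6}$$

**Claim 3.** Let $v$ be a Search or Refine call on a cube of side $w$. If $v^*$ is valid, then

$$B_v\le Cw^\beta h(|G_v|)+C|G_v|n^{-3}.$$

*Proof.* Suppose first that $v$ is not corrected. Then $w\in\{w_j,w_{j+1}\}$, so $p\le a_j\le Cw^\beta$ on $G_v$. Since $\mathbb E[T_i\mid H_v]=\pi_ip$, the claim follows from Lemma 12 with $q=0$.

Now suppose that $v$ is corrected, and let $\hat p$ be the fit of its parent. We first show that $\widetilde T_i\in[0,1]$ whenever $\hat p$ is accurate. In that case $2s_j\le\hat p\le a_j+s_j\le2a_j$ on $G_v$, and we note that $a_j+2s_j<1$. If $\theta_i=1$, then $\widetilde T_i=\hat p(x_i)\in[0,1]$. If $\theta_i<1$, then $|\hat p(x_i)-\pi_i\hat p|\le2a_j\delta_i=\theta_is_j$, and so

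$$\hat p(x_i)-(1-\theta_i)\pi_i\hat p=\theta_i\hat p(x_i)+(1-\theta_i)\big(\hat p(x_i)-\pi_i\hat p\big)\in[0,\theta_i].$$

The remaining term $(1-\theta_i)\pi_iy$ lies in $[0,1-\theta_i]$, so again $\widetilde T_i\in[0,1]$.

Whether or not the fit is accurate, $|\widetilde T_i|\le1+2R$. By Claim 2, it follows that $|\mathbb E[T_i-\widetilde T_i\mid H_v]|\le Cn^{-3}$.

Given $H_v$, the quantity $\widetilde T_i$ is a fixed linear function of the labels in $A_{v^*}$. Let $g=p-\bar p$. By Claim 1,

$$\mathbb E[\widetilde T_i\mid H_v]-p(x_i)=(1-\theta_i)\big(\pi_ig-g(x_i)\big)-\theta_ig(x_i).$$

Lemma 13 gives $|g|\le C_1(2w)^\beta$ on $G_v$. By Part 2 of Lemma 12 and $\theta_i\le C\delta_i$, both terms are at most $C\delta_iw^\beta$ in absolute value. Summing with Part 1 of Lemma 12 proves the claim. $\square$

It remains to bound (6). We always have $\sum_vB_v\le n$, so the event that some call is invalid contributes at most $1/n$. Start calls contribute at most $w_0^{-d}RK_0\le C\log n$. The terms $C|G_v|n^{-3}$ contribute at most $C$. So it suffices to bound, when all calls are valid,

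$$\sum_{t\ge0}E_t,\qquad E_t=w_t^\beta\sum_{v\text{ of side }w_t}h(|G_v|),$$

where $v$ ranges over Search and Refine calls. A cube of side $w_t$ has at most one Search call and $t$ Refine calls, and as many flipped ones. So the inner sum has at most $M_t=2(t+1)w_t^{-d}$ terms.

If $d\le2$, then $h(|G_v|)\le1+\log n$ and $\beta>d$. Hence $\sum_tE_t\le C\log n$. This proves the theorem in this case, since $\alpha=\alpha'=1$.

Let $d\ge3$, so that $h(N)\le CN^{1-2/d}$. A nonempty call of level $j$ and side $w_t$ has $|G_v|\le C\log n/a_j$, and $a_j\ge cw_t^\beta$. If $\nu\le p\le1-\nu$, validity also gives $a_j\ge\nu$. Therefore

$$|G_v|\le Cw_t^{-b}\log n,$$

with $b=\beta$ in general and $b=0$ when $\nu\le p\le1-\nu$.

We now bound the inner sum in two ways. Since $\sum_v|G_v|\le n$, Hölder's inequality bounds it by $CM_t^{2/d}n^{1-2/d}$. The bound on the group size gives $CM_t(w_t^{-b}\log n)^{1-2/d}$. Together,

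$$E_t\le C(t+1)\log n\cdot\min\left\{w_t^{\beta-2}n^{1-2/d},\ w_t^{\beta-d-b(1-2/d)}\right\}.$$

The two expressions in the minimum agree at $w_*=n^{-1/(d+b)}$, where both equal $n^{1-\alpha_b}$ with

$$\alpha_b=\frac2d+\frac{\beta-2}{d+b}.$$

For $w_t\le w_*$, use the first expression. It decays geometrically in $t$ because $\beta>2$, so these terms sum to at most $Cn^{1-\alpha_b}\log^2n$.

For $w_t>w_*$, use the second expression. It is a power of $w_t$, so on $[w_*,1]$ it is at most $\max\{1,n^{1-\alpha_b}\}$. There are $O(\log n)$ such values of $t$. Altogether,

$$\sum_tE_t\le C\,n^{1-\min\{\alpha_b,1\}}\log^3n.$$

Finally, $\alpha_0=\beta/d$, and $\alpha_\beta=\frac{\beta(d+2)}{d(\beta+d)}$, which is less than $\beta/d$ for $\beta>2$. So $\min\{\alpha_0,1\}=\alpha'$ and $\min\{\alpha_\beta,1\}=\alpha$, as required. $\blacksquare$
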